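# On the Exponential Worst-Case Running Time of Randomized Local Search for Scheduling on Almost Identical Machines

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study randomized local search (RLS) for makespan scheduling with the lexicographic fitness function, a process also known as random better-response dynamics in load balancing. On $k$ identical machines, RLS reaches a stable schedule, and hence a $2k/(k+1)$-approximation, in expected time polynomial in the numbers of jobs and machines, whatever the weights are. Our main result is that arbitrarily small differences in speed destroy polynomial convergence. For every fixed $\varepsilon>0$ and every $\delta>0$ we construct instances with $n$ jobs of exponentially large weights, $\Theta(n)$ machines with speeds in $[1,1+\delta]$, and a prescribed initial schedule. With probability at least $1-\varepsilon$, RLS makes $2^{\Omega(n)}$ improving moves before it finds a stable schedule or a $(2-\varepsilon)$-approximation. Yet it is never trapped: with probability one it eventually finds a $(1+\varepsilon)$-approximation.

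**Categories and Subject Descriptors:** F.2.2 Analysis of Algorithms and Problem Complexity: Sequencing and Scheduling

**General Terms:** Algorithms, Theory

**Keywords:** Randomized Local Search, Scheduling, Related Machines, Lower Bounds

## 1. INTRODUCTION

A local search heuristic can fail because its local optima are bad or because it takes too long to reach them. For makespan scheduling, the quality of local optima is well understood. Much less is known about the time that a randomized heuristic needs to find one.

We are given $n$ jobs with positive weights $w_1,\dots,w_n$ and $k\ge2$ machines. A machine $M$ of speed $1/a_M$ needs time $a_Mw_i$ for job $i$. Its *load* $\ell(M)$ is the total time of its jobs. The task is to minimize the makespan $f$, the largest load. The machines are *identical* if all speeds are 1, and *related* in general.

Witt [14] proved that simple search heuristics find a $4/3$-approximation on two identical machines in expected polynomial time. Gunia [9] considered any constant number of identical machines. Since the makespan says little about the other loads, he introduced the fitness function $g$, the non-increasingly sorted vector of loads under the lexicographic order. He showed that RLS working on $g$ finds a $2k/(k+1)$-approximation in expected pseudo-polynomial time. He also sought to remove the dependence on the weights, and did so for three machines, the ratio $7+\varepsilon$ and another fitness function.

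**Definition 1.** [RLS working on $g$]

1. Start with a given search point $x\in\{1,\dots,k\}^n$.
2. Draw uniformly at random a *pair* consisting of a job and a machine other than its current one. Create $x'$ by moving the job to that machine.
3. If $g(x')\le g(x)$, replace $x$ by $x'$.
4. Continue with Step 2.

Up to the treatment of ties, a move is accepted exactly if it lowers the load experienced by the moving job. The process has therefore also been studied as a way for selfish users to find a Nash equilibrium. Goldberg [8] bounded its convergence time on identical machines in terms of $n$, $k$ and the weights. Berenbrink, Kling, Liaw and Mehrabian [2] obtained tight bounds for unit jobs and named weighted jobs as an open direction. Even-Dar, Kesselman and Mansour [4] showed that the order of moves matters: on identical machines some orders converge quickly and others take superpolynomially many steps.

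On related machines an equilibrium is easy to compute centrally [6]. The known bounds for selfish dynamics with weighted jobs, however, depend on the numerical data or concern approximate equilibria [1, 3, 4]. To our knowledge, no superpolynomial lower bound was known there for uniformly random moves.

We prove that a dependence on the numerical data cannot be avoided once speeds may differ. From a worst-case initial search point, RLS needs $2^{\Omega(n)}$ moves on $\Theta(n)$ machines whose speeds are as close to each other as we like (Theorem 2). For comparison, we give a short proof that on identical machines the weights play no role (Theorem 1).

Our instance follows the familiar pattern of nested levels, each of which restarts the one below [10]. As in lower bounds for randomized pivoting rules [7], the levels have to work under a random order of moves. Here, in addition, every job may try every machine, and the machines are nearly equal. We make no attempt to restore a particular state at a restart. The jobs of a level are instead scattered, and we show that the random choices of RLS misplace enough of them.

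Section 2 fixes the terminology and treats identical machines. Section 3 describes the instance and determines which moves are possible on it. Section 4 contains the probabilistic analysis, and Section 5 concludes.

## 2. DEFINITIONS AND METHODOLOGY

A search point $x$ is a *$c$-approximation* if $f(x)\le c\cdot\mathrm{OPT}$, where OPT is the optimal makespan. One cycle of RLS is a *generation*. In a generation, each pair is drawn with probability $p:=1/(n(k-1))$.

**Definition 2.** [Stable search point] The *price* of moving job $i$ from $M$ to $M'$ is $\ell(M')+a_{M'}w_i$. The move is *improving* if its price is less than $\ell(M)$. A search point without improving moves is *stable*.

The stable points are the pure Nash equilibria. An improving move decreases $g$, since both new loads are below $\ell(M)$. A move whose price exceeds $\ell(M)$ increases $g$ and is rejected. All our proofs remain valid if moves whose price equals $\ell(M)$ are always rejected. Since $g$ takes finitely many values, RLS reaches a stable point with probability one.

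On identical machines every stable point is a $2k/(k+1)$-approximation ([5], see also [13]). To bound the time, we combine an expected multiplicative decrease, as in [11], with the following lemma of Goemans (see [12]).

**Lemma 1.** *Let $c\in\mathbb R_{\ge0}^s$ and $y_1,\dots,y_t\in\{-1,0,1\}^s$ satisfy $0<y_{i+1}\cdot c\le (y_i\cdot c)/2$ for all $i<t$. Then $t=O(s\log s)$.*

**Theorem 1.** *On identical machines and from any initial search point, RLS working on $g$ reaches a stable point within $O(n^3k\log n\log k+n^2k^2)$ generations in expectation.*

**Proof.** An accepted move preserves the sum of the two loads involved, and both new loads lie between the old ones. Hence the least load $\lambda$ never decreases, and $\sum_M(\ell(M)-\theta)^+$ never increases for fixed $\theta$.

We treat the distinct weights in decreasing order. Suppose that no job heavier than $v$ will ever move again. Let $b(M)$ be the weight of these jobs on $M$, and call the other jobs *light*. With $\theta:=\lambda+v$, put
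$$e(M):=\bigl(\ell(M)-\max\{\theta,b(M)\}\bigr)^+=(\ell(M)-\theta)^+-(b(M)-\theta)^+$$
and $E:=\sum_M e(M)$. The second expression shows that no move increases $E$ for fixed $\theta$. The first shows that raising $\theta$ does not increase it either.

If $e(M)>0$, moving a light job $i$ from $M$ to a least loaded machine is improving and reduces $E$ by at least $\min\{w_i,e(M)\}$. Over the light jobs of $M$, these amounts add up to at least $e(M)$. So a generation reduces $E$ by at least $pE$ in expectation. By Markov's inequality, an epoch of $\lceil nk\ln(4k)\rceil$ generations divides $E$ by at least $2k$ with probability at least $1/2$.

After such a successful epoch, $\max_M e(M)$ stays at most half of its value at the start of the epoch. A positive $e(M)$ is a $\{-1,0,1\}$-combination of $w_1,\dots,w_n,v$. By Lemma 1, we have $E=0$ after $O(n\log n)$ epochs in expectation.

Let $\theta_0$ be the value of $\theta$ at that time. Every machine with a light job now has load at most $\theta_0$, and all further moves preserve this. As long as the search point is not stable, some improving move leads to a least loaded machine and reduces the number of machines of load $\lambda$. No move increases that number while $\lambda$ is unchanged. Thus within $nk^2$ generations in expectation, either a stable point is reached or $\lambda$ increases. In the latter case every move of a job of weight $v$ has a price above $\theta_0$ from then on, so these jobs never move again. Summing over at most $n$ weights gives the claim. $\square$

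The proof rests on the monotonicity of the least load. With different speeds, a heavy job that leaves a slow machine for a slightly faster one can leave behind a load far below all others. The next section exploits this.

## 3. A WORST-CASE INSTANCE

The instance depends on a number $d$ of levels, on $\varepsilon\le1/100$ and $\delta\le\varepsilon/100$, and on integers $K$ and $N>2K+1$. The last two depend only on $\varepsilon$ and are fixed in Section 4. Let $R:=\lceil1000Kd/\delta\rceil$. When discussing level $h$, we write
$$\beta:=R^{4h-2},\qquad W:=R^{4h},\qquad B:=B_h:=R^{4h+2}.$$

Level $h\in\{1,\dots,d\}$ has $K$ *small workers* of weight $4W$, $K$ *large workers* of weight $5W$, and one *blocker* $b_h$ of weight $B$. For $h\ge2$, the blocker $b_{h-1}$ has weight $\beta$. All other jobs of the levels below $h$ weigh at most $0.01\beta$ together.

We describe a machine $M$ by an affine function $M(y)$ whose slope is $a_M$. Level $h$ has the following machines:
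$$\begin{aligned}
K\text{ gates:}\quad &G_h(y)=\gamma_h+(1-2h/R)\,y,\\
K\text{ pits:}\quad &P_h(y)=G_h(y)+0.4\beta+3(y-5W)/R^2,\\
\text{one dock:}\quad &D_h(y)=G_h(y)+0.2\beta-(y-5W)/R,\\
N\text{ lots:}\quad &Z_h(y)=D_h(y)+10W.
\end{aligned}$$
Gates and pits are called *seats*. Level 0 consists of $N$ lots with $Z_0(y)=y$, and level $d+1$ of a single gate $G_{d+1}$. The constants $\gamma_h$ are defined by $\gamma_1:=R$ and
$$G_{h+1}(B)=D_h(B)+W. \tag{1}$$
This means $\gamma_{h+1}=\gamma_h+RW+W+5W/R+0.2\beta$. By induction,
$$\beta/R\le\gamma_h\le2\beta/R,\qquad -15\beta\le P_h(0)\le-14\beta,\qquad 5R\beta\le D_h(0)\le6R\beta. \tag{2}$$
The gate $G_{d+1}$ has the smallest slope $a:=1-2(d+1)/R$, and all other slopes lie in $[a+1/R,1]$. In particular, all speeds lie in $[1,1+\delta]$.

The constant terms are realized by further jobs. Let $\Lambda:=R^2B_d$. Each machine $M$ above starts with $\lceil20/\varepsilon\rceil$ equal *ballast jobs* of total processing time $\Lambda+M(0)$. If it also carries workers and blockers of total weight $y$, its load is $\Lambda+M(y)$, and we call $M(y)$ its *height*. All heights lie in $[-2B_d,2B_d]$.

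Finally, one more machine $S$ of slope $a$ starts with only two *giants*, each of weight $X$, where
$$aX=\Lambda+\gamma_{d+1}+B_d/2.$$
In the initial search point, the large workers of level $d$ occupy its pits and the small ones its gates, one per machine, and $b_d$ is on $G_{d+1}$. The jobs of lower levels are placed anywhere except on $S$.

Suppose that no giant has moved yet. Then no job can move to $S$. No ballast job can move, because it would add more than $4B_d$ to the load of its target. On a machine other than $G_{d+1}$, the price for a giant is at least $\Lambda-2B_d+aX+X/R>2aX$. On $G_{d+1}$ its price is above $2aX$ if $b_d$ is there, and below $2aX$ otherwise. Hence:

$(*)$ *The only possible first move of a giant leads to $G_{d+1}$. It is rejected if $b_d$ is on $G_{d+1}$ and improving otherwise.*

Until Theorem 2 we assume that no giant has moved, and we compare heights instead of loads.

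The levels are meant to work as follows. Small workers prefer pits and large workers prefer gates. Misplaced workers change places one at a time through a single free seat, which is alternately a pit and a gate. A free pit is so low that it draws in the jobs of the level below, and the next worker to arrive scatters them. A free gate may attract the blocker of the level below, which then stops the exchange until it can return to its dock. Since a level keeps its dock occupied for most of its own exchange, this takes a long time.

**Definition 3.** [States of a level] A level $h\le d$ is *running* if its workers are on distinct seats of level $h$, except that one large worker may be on its dock. If the dock carries a worker, the one seat without a worker is the *hole*. Level $d+1$ is always running, with hole $G_{d+1}$.

A running level $h$ is *held* if its hole is a gate that carries $b_{h-1}$. A level $h\in\{1,\dots,d\}$ is *active* if all levels above it are held. It is *exposed* if $h=d$ or level $h+1$ is active and running.

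Every active level is exposed. If level $h$ is exposed, no job of a higher level is on a machine of level $h$ or lower.

**Definition 4.** [Calm level] Let level $h$ be exposed. The blocker $b_h$ is *in place* on the dock or a lot of level $h$, or on the hole of level $h+1$. A worker of level $h$ is *in place* in either of two cases:

- it is the only job of level $h$ on its machine, and that machine is a seat or the dock of level $h$ or belongs to a lower level;
- it is on the hole of level $h+1$, and that hole is a pit.

Jobs of level $h$ that are not in place are *strays*. The level is *calm* if it has no strays.

A level that is active and running is calm.

**Lemma 2.** *Let level $h$ be exposed.*

*(a) A job of level $h$ that is in place remains so when it moves. A stray worker has an improving move to every lot of level $h-1$ that carries no job of level $h$. A stray blocker has one to every such lot of level $h$.*

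*(b) If the hole of level $h+1$ is a pit, every move of a job of level $h$ to it is improving, and no such job can leave it.*

*(c) Let level $h$ be calm. From a lot, $b_h$ has improving moves to its dock and to the hole of level $h+1$, if there is one. From a hole that is a gate, $b_h$ can move only to its dock. That move is improving if the dock carries no worker of level $h$, and rejected otherwise.*

*(d) Among the moves of jobs of level $h$ or lower, only a move of $b_h$ to its dock, while a worker of level $h$ is there, can end the calm of level $h$.*

**Proof.** Every machine of a higher level, except the hole of level $h+1$, has height at least $2B$. Indeed, it is a dock or a lot, or it carries a job of a level above $h$. By (2), every machine of level $h$ or lower has height at least $-15\beta$. If the hole of level $h+1$ is a pit, its height is at most $-14B+1.01B$, even with all jobs of levels up to $h$ on it. This proves (b).

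A worker in place has height at most $6W$. A stray worker has height at least $7W$, because one of the following holds:

- it shares a machine of level $h$ or lower with another job of level $h$, which gives at least $0.99\cdot 8W-15\beta$;
- it is on a lot of level $h$, which gives at least $10W$;
- it is on a higher machine of height at least $\gamma_{h+1}\ge RW$.

Let $T:=D_h(B)\le B+W$. A blocker in place has height at most $T+(9K+11)W$. On a seat of level $h$ or on a lower machine, its height is at least $(1-2h/R)B-15\beta\ge T+(R-1)W$. The same bound holds on higher machines other than the hole. So for either kind of job, every position in place is strictly lower than every stray position. This proves (a).

In a calm level, the height of $b_h$ or the height it would have after a move is, by (1), $T$ plus the following multiple of $W$:

| dock without worker | hole that is a gate | dock with a worker | lot |
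|---|---|---|---|
| $[0,\,0.01]$ | $[1,\,1.01]$ | $[3.9,\,5.01]$ | $[10,\,10.01]$ |

This gives (c). For (d), a worker that stays in place makes no other job a stray, and in a calm level there are no workers on lots of level $h$ or on a hole that is a gate. $\square$

Now consider a worker of level $h$ and weight $y$ that shares its machine only with jobs of lower levels. Its height is $G_h(y)+(\sigma+\xi)\beta$, where $\xi\in[0.99,1.01]$ if $b_{h-1}$ is on the machine and $\xi\in[0,0.01]$ otherwise. The value of $\sigma$ is given in Table 1. For the last column, note that a lower machine has slope at least $1-2h/R+1/R$ and constant term at least $-\beta$.

**Table 1: The offsets $\sigma$.**

| | gate | dock | pit | lower level |
|---|---|---|---|---|
| small worker | $0$ | $\ge R$ | $-2.6$ | $\ge R$ |
| large worker | $0$ | $0.2$ | $0.4$ | $\ge R$ |

In a calm level, call a worker *loose* if it is on a machine of a lower level or is a small worker on the dock. By Table 1, a loose worker has an improving move to every seat of its level that carries no worker of that level. No other worker becomes loose by moving.

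A running level is in *round* $j$ if exactly $j$ of its large workers are not on gates. It is in the *dock phase* if it has no hole, and otherwise in the *pit phase* or *gate phase*, according to the kind of hole. Each phase of round $j$ has exactly $j$ *advancing pairs*, listed in Table 2.

**Table 2: The advancing pairs of round $j$.**

| phase | advancing pairs | next phase |
|---|---|---|
| dock | large worker on a pit, to the dock | pit phase of round $j$ |
| pit | small worker on a gate, to the hole | gate phase of round $j$ |
| gate | large worker on a pit, to the hole ($j-1$ pairs) | pit phase of round $j-1$ |
| gate | large worker on the dock, to the hole (one pair) | dock phase of round $j-1$ |

**Lemma 3.** *Let level $h$ be active and running.*

*(a) Its workers can move only to the hole or, in the dock phase, to the dock, and the level remains running. The blocker $b_h$ can move only in the dock phase, and only to the dock.*

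*(b) Suppose that $h=1$, or level $h-1$ is calm, or level $h$ is held. If level $h$ is held, none of its jobs can move. Otherwise all advancing moves are improving. The only other possible moves of workers lead from a seat to a hole of the same kind that does not carry $b_{h-1}$. They change neither the phase nor the round.*

**Proof.** Part (a) follows from Lemma 2(a), (c) and the fact that no worker becomes loose.

Under the assumptions of (b), we have $\xi\le0.01$ on every machine of level $h$ except possibly the hole. By Table 1, a small worker strictly prefers a pit to a gate even if the pit carries $b_{h-1}$. A large worker strictly prefers a gate to the dock and the dock to a pit, but it enters no hole that carries $b_{h-1}$. A small worker enters such a hole only when moving from a gate to a pit. $\square$

Applying Lemma 3(b) to the levels above $h$ and using $(*)$, we see that *an active level $h$ stays active, and no giant moves, until $b_h$ moves.*

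**Lemma 4.** *A search point with an active level is not stable.*

**Proof.** Let $h$ be the lowest active level. A stray or a loose worker has an improving move, so we may assume that level $h$ is running. In the dock phase, $b_h$ has an improving move by Lemma 2(c). In the other phases the round is at least 1, and level $h$ is not held, by the choice of $h$. If $h\ge2$ and level $h-1$ has a stray, Lemma 2(a) applies. Otherwise the advancing moves are improving. $\square$

In particular, a held level is eventually released with probability one.

## 4. WORST-CASE ANALYSIS

We fix the constants in the following order. Let $I:=\lceil8/\varepsilon\rceil$. Choose $t$ such that $t$ independent trials with success probability $1/1200$ have at least two successes with probability at least $1-\varepsilon/4$. Then put
$$J:=3^tI,\qquad \psi:=\frac1{50(J+2)^2},\qquad q:=\Bigl\lceil\frac{16J}{\varepsilon\psi}\Bigr\rceil,$$
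$$K:=q+\Bigl\lceil\frac{16J^2(q+q^2)}{\varepsilon}\Bigr\rceil,\qquad \kappa:=2K+1,\qquad N:=\kappa+\Bigl\lceil\frac{48\kappa^5}{\varepsilon}\Bigr\rceil.$$

While scattered workers return to the seats, misplaced workers use the same free seats to correct their positions. We first show that enough disorder survives. For a given level, let $u$ be the number of its pits that carry none of its small workers, and $v$ the number of its gates that carry none of its large workers. If the level is calm, let $r$ be the number of its loose workers, and define
$$\Psi:=\frac{r+1}{(u+1)(v+1)}.$$

**Lemma 5.** *Let level $h<d$ be exposed and calm, with $\Psi=\Psi_0$. Suppose that level $h+1$ is in a gate phase and $b_h$ is not on its dock. Consider the period until that phase ends or the pair of $b_h$ and its dock is drawn. During this period the level stays calm and $r$ does not increase. The probability that $\Psi$ exceeds $z>0$ during the period is at most $\Psi_0/z$.*

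**Proof.** Within the gate phase, a worker of level $h+1$ moves only when the hole carries no job of level $h$. Together with Lemma 2(d), this shows that the level stays calm. Hence no worker becomes loose.

Let $e_P$ pits and $e_G$ gates of level $h$ carry no worker of that level, and let $e:=e_P+e_G$. Every worker is on a seat, is loose, or is a large worker on the dock. So $r\le e\le r+1$.

Exactly $u$ small workers are not on pits. Thus at most $ue_P$ pairs decrease $u$, and each of them multiplies $1/(u+1)$ by $1+1/u$. Likewise, at most $ve_G$ other pairs decrease $v$, each with factor $1+1/v$. The $re$ moves of loose workers to free seats are accepted, and each multiplies $r+1$ by $1-1/(r+1)$. A move may have two of these effects, for which we use $(1+x)(1-y)\le1+x-y$ for $x,y\ge0$.

Let $Y$ equal $\Psi$ during the period and 0 afterwards. A generation ends the period with probability at least $p$. So the expected change of $Y$ in a generation is at most
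$$pY\Bigl(e_P+e_G-\frac{re}{r+1}-1\Bigr)=pY\Bigl(\frac e{r+1}-1\Bigr)\le0.$$
The maximal inequality for non-negative supermartingales gives the claim. $\square$

**Lemma 6.** *Let level $h<d$ be active and calm, with $\Psi\le\psi$. With probability at least $1/4$, it becomes running in a round $j>J$ before $b_h$ moves.*

**Proof.** At least $re\ge r^2$ pairs decrease $r$. By Lemma 2(c), only the pair of $b_h$ and its dock can move $b_h$. Hence $r$ reaches 0 before that pair is drawn with probability at least
$$\prod_{r\ge1}\frac{r^2}{r^2+1}=\frac{\pi}{\sinh\pi}>0.27.$$
By Lemma 5, $\Psi$ exceeds $50\psi$ in the meantime with probability at most $0.02$. When $r=0$, the level is running in round $j=v$, and $u\le j$. If $\Psi\le50\psi$ at that time, then $(j+1)^{-2}\le\Psi\le(J+2)^{-2}$, so $j>J$. $\square$

The next lemma is the core of the argument. It assumes nothing about the positions of the jobs of lower levels.

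**Lemma 7.** *Let level $h$ be active and running in a round greater than $J$. With probability at least $1-\varepsilon$, RLS makes at least $2^{h-1}$ improving moves before $b_h$ moves.*

**Proof.** We use induction on $h$. For $h=1$, Lemma 3 shows that an advancing move comes before a move of $b_1$ with probability at least $J/(J+1)\ge1-\varepsilon$.

Let $h\ge2$ and $b:=b_{h-1}$. Rounds, phases and the hole refer to level $h$. Calm, strays, $u$, $v$, $r$ and $\Psi$ refer to level $h-1$, which is exposed until $b_h$ moves. The *return pair* consists of $b$ and the dock of level $h-1$.

Call a pair *critical* if its job belongs to level $h$ or $h-1$, and its machine is a seat or dock of one of these two levels or carries a job of level $h-1$. There are at most $6\kappa^2$ critical pairs at any time. An *episode* is a maximal period without calm, and a *mishap* occurs if a critical pair is drawn during an episode.

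We observe the process until round $I$ begins, and we *abort* earlier if a mishap occurs or $b_h$ moves. By Lemma 3(a), every possible move of a job of level $h$ is critical. So until we abort, level $h$ moves only in calm states, and it follows Lemma 3(b).

*Step 1: Mishaps are unlikely.* By Lemma 2(a), a pair that is not critical does not increase the number of strays. During an episode, at least $N-\kappa$ such pairs decrease it. There are at most $\kappa$ strays, so an episode contains a mishap with probability at most $6\kappa^3/(N-\kappa)$.

An episode may be in progress at the start. By Lemmas 2 and 3, every later one begins while level $h$ is not held, through one of $\kappa$ pairs. These are the return pair and the $2K$ pairs that send a worker of level $h$ to the hole or the free dock. At least one of these $\kappa$ pairs is advancing, and there are at most $3K$ advancing moves in total. Hence the expected number of episodes is at most $1+3K\kappa\le2\kappa^2$. A mishap therefore has probability at most $12\kappa^5/(N-\kappa)\le\varepsilon/4$.

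*Step 2: The blocker $b_h$ is unlikely to move.* In the dock phase of round $j$, the one pair that moves $b_h$ competes with $j$ advancing pairs. Unless it is the initial phase, this phase is entered through just one of the $j+1$ advancing pairs of the preceding gate phase. So we abort without a mishap with probability at most
$$\frac1{J+1}+\sum_{j>I}\frac1{(j+1)^2}\le\frac2I\le\frac\varepsilon4.$$

*Step 3: A pit phase creates disorder.* Consider the pit phase of a round $j\le J$, up to a possible mishap, and let $Y:=\max\{q-u,0\}$. During an episode no job of level $h-1$ enters a seat of its level, so $u$ and $v$ do not decrease.

In a calm state with $u<q$, at least $K-q$ pairs move a small worker from a pit of level $h-1$ to the hole. They are accepted by Lemma 2(b) and decrease $Y$ by one. In any calm state, at most $q^2$ pairs increase $Y$, each by one, since at most $u^2$ pairs decrease $u$.

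Let $C$ count the generations of the phase that start in a calm state, and let $C'$ count those among them with $u<q$. Each of these generations ends the phase with probability $jp\in[p,Jp]$. Thus $\mathrm E(C)\le1/p$, and summing the expected changes of $Y$ gives
$$0\le q+pq^2\,\mathrm E(C)-p(K-q)\,\mathrm E(C').$$
The phase therefore ends with $u<q$ with probability at most $Jp\,\mathrm E(C')\le J(q+q^2)/(K-q)$. The same argument applies to $v$.

If $u,v\ge q$ at the end of the pit phase, this still holds in the first calm state of the gate phase. Since $r\le u+v$, that state satisfies
$$\Psi\le\frac1{u+1}+\frac1{v+1}\le\frac2q.$$

We say that a *capture* occurs in a round $j\le J$ if its gate phase begins with $b$ off its dock, and the pair of $b$ and the hole is drawn before the return pair and all advancing pairs, without a mishap. At that moment level $h-1$ is calm and $b$ is on a lot. By Lemma 2(c), $b$ moves to the hole, so level $h-1$ becomes active and remains calm.

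Call the capture *weak* if $\Psi>\psi$ at that moment. Apply Lemma 5 from the first calm state of the gate phase. The probability that any weak capture occurs is then at most
$$J\Bigl(\frac{2J(q+q^2)}{K-q}+\frac2{q\psi}\Bigr)\le\frac\varepsilon4.$$

Call a capture *long* if at least $2^{h-2}$ improving moves follow before $b$ moves again. By Lemma 6 and the induction hypothesis, a capture that is not weak is long with probability at least $(1-\varepsilon)/4\ge1/5$, whatever happened before it. Until $b$ moves again, level $h$ is held, so the round does not change and $b_h$ does not move.

*Step 4: Captures are frequent.* Divide the rounds $J,J-1,\dots,I+1$ into $t$ blocks $3i,3i-1,\dots,i+1$, where $i\in\{I,3I,\dots,3^{t-1}I\}$. A *hit* is a capture or an abort. We claim that a block contains a hit with probability at least $1/240$, given any history up to its start.

Consider the pit phase of round $j$. With probability at least $1/(j+1)$, either $b$ is already on the hole, or the pair of $b$ and the hole is drawn before all advancing pairs, or we abort. Once $b$ is on the hole, it stays there until the phase ends, by Lemmas 2(b) and 3(b). Hence with probability at least
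$$1-\prod_{j=2i+1}^{3i}\frac j{j+1}=\frac i{3i+1}\ge\frac14,$$
either we abort or some gate phase among the first $i$ rounds of the block begins with $b$ off its dock.

Starting with the first such gate phase, consider up to $i$ consecutive trials. Each lasts from the start of one gate phase to the start of the next, and all of them lie within the block. A trial *fails* if the return pair is drawn in it before any hit. We stop at the first hit or failure, so every trial begins with $b$ off its dock.

A trial beginning in round $j$ yields a hit with probability at least $1/(j+2)\ge1/(4i)$. It consists of at most three phases, each with at least $i$ advancing pairs, so it fails with probability at most $3/i$. Thus stopping at a failure is at most 12 times as likely as stopping at a hit. All $i$ trials pass without either with probability at most $e^{-1/4}$. So a hit occurs with probability at least $(1-e^{-1/4})/13>1/60$, which proves the claim.

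*Step 5: Conclusion.* Call a block *good* if we abort in or before it, or if it contains a capture that is weak or long. By Steps 3 and 4, each block is good with probability at least $1/1200$, given the past. By the choice of $t$, at least two blocks are good with probability at least $1-\varepsilon/4$.

Combining this with Steps 1 to 3, with probability at least $1-\varepsilon$ there are two good blocks, no abort and no weak capture. Then two long captures occur in different rounds before $b_h$ moves. They account for at least $2\cdot2^{h-2}$ improving moves. $\square$

**Theorem 2.** *For every $\varepsilon\in(0,1)$ there is a constant $c$ with the following property. For all $\delta\in(0,1)$ and $d\in\mathbb N$ there are an instance with at most $cd$ jobs and at most $cd$ machines with speeds in $[1,1+\delta]$, and an initial search point, such that RLS working on $g$ behaves as follows.*

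*(a) With probability at least $1-\varepsilon$, it makes at least $2^{d-1}$ improving moves before it reaches a stable point or a $(2-\varepsilon)$-approximation.*

*(b) With probability one it reaches a stable point, and every stable point that it can reach is a $(1+\varepsilon)$-approximation.*

**Proof.** We may assume $\varepsilon\le1/100$ and $\delta\le\varepsilon/100$. The instance of Section 3 has $k=d(\kappa+N)+N+2$ machines and $n=d\kappa+\lceil20/\varepsilon\rceil(k-1)+2$ jobs. Both are $\Theta(d)$, with constants depending only on $\varepsilon$.

We begin with (b). Before a giant has moved, the search point is not stable. This follows from Lemma 4 if $b_d$ is on $G_{d+1}$, and from $(*)$ otherwise. The first move of a giant brings the makespan below $2aX$. Since $a$ is the smallest slope, the giants never share a machine again.

Consider a stable point with the giants apart. We have $X\le(1+2\delta)\Lambda$, and every other job weighs at most $\varepsilon\Lambda/10$. The total weight is at most $(k+1)(1+2\delta)\Lambda$. Since all slopes are at most 1 and $k\ge10/\varepsilon$, the least load is at most $(1+\varepsilon/5)\Lambda$.

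A fullest machine either carries only a giant, or it carries another job. In the second case, stability implies that its load exceeds the least load by at most $\varepsilon\Lambda/10$. In both cases the makespan is at most $(1+\varepsilon/2)\Lambda$. On the other hand, $\mathrm{OPT}\ge aX\ge\Lambda$. This proves (b) and shows $\mathrm{OPT}\le(1+\varepsilon/2)\Lambda$.

For (a), note that level $d$ is initially active and running in round $K>J$. By Lemma 7, with probability at least $1-\varepsilon$ there are at least $2^{d-1}$ improving moves before $b_d$ moves. Until then the search point is not stable and the giants share $S$. So the makespan is at least $2\Lambda>(2-\varepsilon)\mathrm{OPT}$. $\square$

For fixed $\varepsilon$, each weight and speed of the instance is a rational number with $O(n\log(n/\delta))$ bits. So the input has polynomial length even for $\delta=2^{-n}$.

If ties are rejected, each accepted move of RLS is uniformly distributed among the improving moves. Hence Theorem 2 also holds for the pivoting rule that performs a uniformly random improving move in every step.

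## 5. CONCLUSIONS

On identical machines, RLS with the lexicographic fitness function reaches a stable schedule in expected polynomial time for all weights. If speeds may differ by any amount, it can need exponentially many moves, even when all stable schedules within its reach are nearly optimal. A good guarantee for local optima therefore does not yield a polynomial-time guarantee for this heuristic on related machines.

Our lower bound uses a prescribed initial search point and $\Theta(n)$ distinct speeds, and the constant in its exponent is very small. We do not know whether a similar bound holds after uniformly random initialization, or with a constant number of distinct speeds. The proof does not cover the (1+1) EA, which can exchange two workers in one mutation. It also concerns only the random order of moves, and leaves open the question recorded by Vöcking [13] of whether some short sequence of improving moves to an equilibrium always exists on related machines.
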